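# A Short Proof of the Convergence Rate of the Doubly Stochastic Penalty Method for Bilevel Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel hyperparameter optimization can be written as a single-level problem with one equality constraint per model parameter. Shi and Gu (2021) solve it by sampling both data and constraints. Their main theorem bounds the objective error and the squared constraint violation by explicit multiples of $1/\sqrt K$ after $K$ iterations. We derive both bounds from one telescoping inequality, evaluated at two fixed vectors. The random comparison points, noise estimates and conversion lemma of the existing analysis are not needed.

The printed theorem requires a correction: we show that it is false for general convex constraints. We prove it, with constants no larger than the printed ones, when the augmented term is convex, as it always is for affine constraints. The same inequality covers arbitrary convex inequality constraints once the update is clipped.

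## Introduction

Choosing hyperparameters is a bilevel problem: a validation loss is minimized over models that minimize a training loss. The penalty method (Mehra and Hamm 2019) replaces the training problem by its stationarity equations and penalizes their violation. Because these equations are numerous, the method DSGPHO (Shi and Gu 2021) samples a few of them at each step. Its main guarantee, Theorem 3 of that paper, is an $O(1/\sqrt K)$ rate in the convex case.

The analysis behind this theorem is that of (Xu 2020). It compares the multipliers with a vector chosen according to the signs of the constraints at the output. That vector depends on the whole run, so the sampling errors no longer have mean zero and must be estimated separately.

This detour is unnecessary. The theorem measures infeasibility by a squared norm, and the penalty term already contributes that squared norm to the basic descent inequality. If the term is kept, it suffices to compare the multipliers with $0$ and with an optimal multiplier $z^*$. Neither vector is random.

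**Contributions**

1. We prove the rate theorem from one short lemma (Theorem 1). The proof uses convexity, nonexpansiveness of the projection and expansion of squares.
2. We show that the printed hypotheses are insufficient (Example 1). We add the convexity hypothesis on which Xu's argument also rests, and we quantify the source's standing assumption that the penalty parameter is large.
3. From the same lemma we obtain the two-sided objective bound and the unsquared violation bound of Xu's setting, together with an $O(1/K)$ bound on the squared violation (Theorem 2).

## Related Works

The closest work is (Xu 2020), which treats convex inequality constraints. Lemma 2 and Theorem 2 of (Shi and Gu 2021) correspond to Xu's Lemma 3.3 and Theorem 3.5, and their final bounds have the form produced by Xu's Lemma 3.2. Shi and Gu defer their proofs to an appendix that we have not seen, so Table 1 compares our proof with Xu's. We retain Xu's idea of bounding the multipliers in mean square instead of assuming that they are bounded.

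| Step | (Xu 2020) | Theorem 1 here |
|---|---|---|
| Descent inequality | for random comparison points | for fixed comparison points |
| Three noise inner products | estimated separately | do not arise |
| Mean-square bound on multipliers | needed | needed |
| Passage to objective and violation | conversion lemma | Jensen's inequality |

Table 1: Ingredients of the two proofs.

Our other ingredients also have precedents. Comparing multipliers with $0$ and $z^*$, and reading the violation off the last multiplier as we do in Theorem 2, is classical for dual subgradient methods (Nedić and Ozdaglar 2009). A stochastic version appears in (Dubois-Taine et al. 2026). Sums of squared violations are extracted from a quadratic term in (Yuan and Lamperski 2018). For a different coordinate method, Alacaoglu, Cevher, and Wright (2022) observe that primal quantities admit simpler proofs than the duality gap.

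Other recent analyses change the algorithm. Neu and Okolo (2024) and Alacaoglu, Malitsky, and Wright (2025) anchor the iterates to the initial point. Singh and Necoara (2025) perturb the multiplier update, and their $O(1/\sqrt K)$ rate for convex objectives assumes bounded multipliers.

## Preliminaries

### Bilevel Hyperparameter Optimization

Let $u\in\mathbb R^m$ be the hyperparameters and $v\in\mathbb R^d$ the model parameters. The pair $w=(u,v)$ ranges over a closed convex set $W$. The validation loss $f$ and the training loss $g$ are twice continuously differentiable. With $c=\nabla_v g$, the single-level problem is

$$\min_{w\in W} f(w)\quad\text{s.t.}\quad c(w)=0. \tag{1}$$

Throughout, $(w^*,z^*)$ is a primal-dual solution. This means that $w^*$ is feasible and

$$f(w)-f(w^*)+\frac1d\langle z^*,c(w)\rangle\ge0\qquad\text{for all }w\in W. \tag{2}$$

Norms are Euclidean unless marked. We write $e_j$ for the $j$th unit vector, $\mathbf 1$ for the all-ones vector and $[t]_+=\max\{t,0\}$. Absolute values of vectors are taken coordinatewise.

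### Penalty Method

For a fixed penalty parameter $\mu$, the augmented Lagrangian is $\mathcal L(w,z)=f(w)+\Psi(w,z)$, where

$$\Psi(w,z)=\frac1d\sum_{j=1}^d\Big(z_jc_j(w)+\frac\mu2c_j(w)^2\Big). \tag{3}$$

## Analyzed Method

Fix $K\ge1$ and $\alpha>0$, and put $\rho=1/\sqrt K$. Start from $w^1\in W$ and $z^1=0$. At iteration $k$, draw a fresh stochastic gradient $\tilde\nabla f(w^k)$, a batch $J_k$ of $b$ indices and an index $j_k$. Given the past, each index is uniform on $\{1,\dots,d\}$. The indices need not be independent, so $J_k=\{j_k\}$ is allowed. With $r^k=c(w^k)$, set

$$
\begin{aligned}
p^k&=\tilde\nabla f(w^k)+\frac1b\sum_{j\in J_k}(z_j^k+\mu r_j^k)\nabla c_j(w^k),\\
w^{k+1}&=\operatorname{Proj}_W(w^k-\alpha\rho\,p^k),\\
z^{k+1}&=z^k+\rho\,r^k_{j_k}e_{j_k}.
\end{aligned}\tag{4}
$$

The output is $\bar w=\frac1K\sum_{k=1}^Kw^k$. We write $\mathbb E_k$ for expectation given the history before the draws of iteration $k$.

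Shi and Gu likewise analyze a simultaneous update with fixed $\mu$ in place of their Algorithm 1, but they leave two details implicit.

- **The multiplier rule.** The coordinate rule in (4) is Xu's, and it is the one appearing in their Lemma 2. The theorem fails for the tolerance-triggered rule of their Algorithm 1 (Example 3).
- **The step sizes.** Their Lemma 2 is written as if the dual step were $1$. The constants of their Theorem 3, however, are those of Xu's analysis with $z^1=0$ and steps $\alpha/\sqrt K$ and $1/\sqrt K$. We use these steps and make no claim about a unit dual step.

## Convergence Analysis

The first two assumptions are those of (Shi and Gu 2021), with $\sigma^2$ read as a bound on the second moment.

**Assumption 1.** *There are constants $\sigma\ge0$ and $F,G>0$ such that, for all $w\in W$ and all $j$,*
$$\mathbb E\tilde\nabla f(w)=\nabla f(w),\quad \mathbb E\|\tilde\nabla f(w)\|^2\le\sigma^2,\quad |c_j(w)|\le F,\quad\|\nabla c_j(w)\|\le G.$$

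**Assumption 2.** *The functions $f,c_1,\dots,c_d$ are convex on $W$.*

Put $R=\|w^1-w^*\|$ and $\theta=\alpha G^2/d$. The constants of the source, which presuppose $8\theta<1$, are

$$
\begin{aligned}
C_1&=\frac{2R^2}\alpha+4\|z^*\|^2+4\alpha(\sigma^2+2\mu^2F^2G^2),\\
\phi_1&=\frac{3R^2}{2\alpha}+\alpha\Big(\frac32\sigma^2+3\mu^2F^2G^2+\frac{F^2}2\Big)+\frac{3\theta C_1}{1-8\theta}.
\end{aligned}
$$

The source prints $\|z^*\|$ without the square in $C_1$; Remark 1 covers that reading too. Under the standing assumption that $\mu$ is large enough, its Theorem 3 asserts

$$\mathbb E[f(\bar w)-f(w^*)]\le\frac1{\sqrt K}\Big(2\phi_1+\frac{9(\alpha+1)}{2\alpha}\|z^*\|^2\Big), \tag{5}$$

$$\mathbb E\|c(\bar w)\|^2\le\frac1{\sqrt K}\Big(\phi_1+\frac{\alpha+1}{2\alpha}\|\mathbf 1+z^*\|^2\Big). \tag{6}$$

Both inequalities can fail under Assumptions 1 and 2 alone (Example 1). Convexity of the $c_j$ makes Xu's augmented term convex, but it does not make (3) convex. We therefore assume this property explicitly.

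**Assumption 3.** *Almost surely, $\Psi(\cdot,z^k)$ is convex on $W$ for $k=1,\dots,K$.*

Assumption 3 is automatic when $c$ is affine. Affine constraints are also the only ones for which $\Psi(\cdot,z)$ is convex for every $z$, as one sees by dividing by $|z_j|$ and letting $z_j\to\pm\infty$.

### The Rate Theorem

Define

$$A=\frac{R^2}\alpha+3\alpha(\sigma^2+\mu^2F^2G^2),\qquad Z=\max_{1\le k\le K}\mathbb E\|z^k\|^2,\qquad B=A+3\theta Z,$$

$$\Delta_k(y)=f(w^k)-f(w^*)+\frac1d\langle y,r^k\rangle+\frac{\mu-\rho}{2d}\|r^k\|^2 .$$

The number $Z$ is finite, because each step moves $z^k$ by at most $\rho F$.

**Lemma 1.** *Under Assumptions 1–3, for every nonrandom $y\in\mathbb R^d$ and $0\le n\le K$,*

$$\mathbb E\|z^{n+1}-y\|^2+2\rho\sum_{k=1}^n\mathbb E\Delta_k(y)\le B+\|y\|^2. \tag{7}$$

*Proof.* We have $\mathbb E_kp^k=\nabla_w\mathcal L(w^k,z^k)$. The function $\mathcal L(\cdot,z^k)$ is convex, and $\mathcal L(w^*,z^k)\le f(w^*)$. Since the projection is nonexpansive,

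$$
\begin{aligned}
\frac1\alpha\mathbb E_k\|w^{k+1}-w^*\|^2\le{}&\frac1\alpha\|w^k-w^*\|^2+\frac\alpha K\mathbb E_k\|p^k\|^2\\
&-2\rho\Big(f(w^k)-f(w^*)+\frac1d\langle z^k,r^k\rangle+\frac\mu{2d}\|r^k\|^2\Big).
\end{aligned}
$$

The multiplier update gives

$$\mathbb E_k\|z^{k+1}-y\|^2=\|z^k-y\|^2+\frac{2\rho}d\langle z^k-y,r^k\rangle+\frac{\rho^2}d\|r^k\|^2 .$$

Add the two relations. The terms $\langle z^k,r^k\rangle$ cancel, and the remaining terms in $f$ and $r^k$ equal $-2\rho\Delta_k(y)$. Splitting $p^k$ into its three parts gives

$$\mathbb E\|p^k\|^2\le3\big(\sigma^2+\mu^2F^2G^2+G^2Z/d\big).$$

Take expectations, sum over $k\le n$ and use $z^1=0$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, with $\mu\ge1$ and $8\theta<1$. Then*

$$\mathbb E[f(\bar w)-f(w^*)]\le\frac{\phi_1}{\sqrt K},\qquad \frac{\mu-\rho}{d}\,\mathbb E\|c(\bar w)\|^2\le\frac{2\phi_1+\|z^*\|^2}{\sqrt K}.$$

*In particular, (5) holds. If $\mu\ge1+2d+d/(12\theta)$, then $\mathbb E\|c(\bar w)\|^2\le\phi_1/\sqrt K$, so (6) holds as well.*

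*Proof.* By (2) and $\mu\ge\rho$, every $\Delta_k(z^*)$ is nonnegative. So (7) with $y=z^*$ gives

$$\mathbb E\|z^k-z^*\|^2\le B+\|z^*\|^2\qquad(1\le k\le K+1). \tag{8}$$

Hence $Z\le2B+4\|z^*\|^2=2A+4\|z^*\|^2+6\theta Z$. Since $A+2\|z^*\|^2\le C_1$, we get

$$B\le A+\frac{6\theta(A+2\|z^*\|^2)}{1-6\theta}\le2\phi_1-\alpha F^2. \tag{9}$$

Now take $n=K$ in (7). With $y=0$, Jensen's inequality for $f$ gives

$$2\sqrt K\;\mathbb E[f(\bar w)-f(w^*)]\le B. \tag{10}$$

With $y=z^*$, use (2) and Jensen's inequality for the convex function $\|c\|^2=\frac{2d}\mu\Psi(\cdot,z^1)$ to get

$$\sqrt K\;\frac{\mu-\rho}d\;\mathbb E\|c(\bar w)\|^2\le B+\|z^*\|^2. \tag{11}$$

Together with (9), these are the two stated bounds. The last assertion follows from $\rho\le1$ and $\phi_1\ge3\theta C_1\ge12\theta\|z^*\|^2$. ∎

**Remark 1.** The missing square in the printed $C_1$ is harmless. Let $\phi_0$ be $\phi_1$ with the $z^*$ term of $C_1$ deleted. The first inequality of (9) gives $B\le2\phi_0+6\|z^*\|^2$. Thus (10) implies (5) with $\phi_0$ in place of $\phi_1$. Likewise, (11) implies (6) with $\phi_0$ once $\mu\ge1+9d$ and $3\alpha\mu^2F^2G^2\ge\|z^*\|^2$.

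### Nonlinear Convex Constraints

The proof of the rate theorem is now complete. We next show that the shorter route also reaches the primal guarantees of Xu's setting, without Assumption 3 and without a large $\mu$.

Let $I\subseteq\{1,\dots,d\}$ contain every $j$ for which $c_j$ is not affine. For $j\in I$, relax the constraint to $c_j(w)\le0$ and use in (4) the clipped residual of (Xu 2020),

$$r_j^k=\max\{c_j(w^k),\,-z_j^k/\mu\}.$$

A primal-dual solution now consists of a point $w^*$ feasible for the relaxed problem and a vector $z^*$ satisfying (2), with $z_j^*\ge0$ for $j\in I$. Define the violation by $\nu_j=[c_j]_+$ for $j\in I$ and $\nu_j=|c_j|$ otherwise. For affine $c$ one may take $I=\emptyset$, and then neither the problem nor the method changes.

**Theorem 2.** *In this setting, let Assumptions 1 and 2 hold, with $\mu\ge1$ and $8\theta<1$. Then*

$$
\begin{aligned}
\mathbb E|f(\bar w)-f(w^*)|&\le\frac1{\sqrt K}\Big(2\phi_1+\frac{9(\alpha+1)}{2\alpha}\|z^*\|^2\Big),\\
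\frac1d\mathbb E\|\nu(\bar w)\|_1&\le\frac1{\sqrt K}\Big(\phi_1+\frac{\alpha+1}{2\alpha}\big\|\mathbf 1+|z^*|\big\|^2\Big),\\
\mathbb E\|\nu(\bar w)\|^2&\le\frac{3d^2}K\big(2\phi_1+2\|z^*\|^2+F^2\big).
\end{aligned}
$$

*Proof.* For $j\in I$, replace the $j$th summand of (3) by the classical term $\big([z_j+\mu c_j(w)]_+^2-z_j^2\big)/(2\mu)$, which is convex in $w$. Since $[z_j^k+\mu c_j(w^k)]_+=z_j^k+\mu r_j^k$, its value and gradient at $(w^k,z^k)$ are

$$z_j^kr_j^k+\frac\mu2(r_j^k)^2\qquad\text{and}\qquad(z_j^k+\mu r_j^k)\nabla c_j(w^k).$$

As $\rho\le\mu$, induction gives $z_j^k\ge0$. Hence the new summand is nonpositive at $(w^*,z^k)$, and $|r_j^k|\le F$. These are all the facts used in Lemma 1, so (7) holds. Moreover $z_j^*r_j^k\ge z_j^*c_j(w^k)$ for every $j$, so $\Delta_k(z^*)\ge0$. Thus (8), (9) and (10) follow as before.

Put

$$D=z^{K+1}-z^*,\qquad M=\rho\sum_{k=1}^K\big(r^k/d-r^k_{j_k}e_{j_k}\big).$$

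By (8), $\mathbb E\|D\|^2\le B+\|z^*\|^2$. The summands of $M$ are martingale differences with second moment at most $F^2$, so $\mathbb E\|M\|^2\le F^2$. Summing the multiplier updates gives

$$s:=\frac\rho d\sum_{k=1}^Kr^k=z^*+D+M.$$

By convexity, $\frac{\sqrt K}dc_j(\bar w)\le s_j$, with equality for $j\notin I$. Therefore $\frac{\sqrt K}d\nu(\bar w)\le|s|$ coordinatewise.

The third bound now follows from $\|s\|^2\le3(\|z^*\|^2+\|D\|^2+\|M\|^2)$ and (9).

The second follows from $d\le\|\mathbf 1+|z^*|\|^2$, (9) and

$$
\mathbb E\|s\|_1\le\|z^*\|_1+\frac{d+\mathbb E\|D\|^2}2+\frac{d/\alpha+\alpha\mathbb E\|M\|^2}2
\le\frac{B+\alpha F^2}2+\frac{\|\mathbf 1+|z^*|\|^2}2+\frac d{2\alpha}.
$$

For the first, let $a=\sqrt K\,(f(\bar w)-f(w^*))$. By (2), $a\ge-\langle z^*,s\rangle$. Young's inequality then gives

$$|a|\le a+2|\langle z^*,s\rangle|\le a+\Big(4+\frac1\alpha\Big)\|z^*\|^2+\frac12\|D\|^2+\alpha\|M\|^2 .$$

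By (10), $\mathbb E|a|\le B+\alpha F^2+(\frac92+\frac1\alpha)\|z^*\|^2$, and (9) finishes the proof. ∎

Clipping also restores both rates for the original equality problem when the relevant multipliers are positive.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that $c(w^*)=0$ and $z_j^*>0$ for all $j\in I$. Then $\mathbb E|f(\bar w)-f(w^*)|$ and $\mathbb E\|c(\bar w)\|^2$ are both $O(1/\sqrt K)$.*

*Proof.* By (2),

$$\sum_{j\in I}z_j^*[-c_j(\bar w)]_+\le d\,|f(\bar w)-f(w^*)|+\langle|z^*|,\nu(\bar w)\rangle .$$

Theorem 2 therefore gives $\mathbb E\|c(\bar w)\|_1=O(1/\sqrt K)$. Finally, $\|c\|^2\le F\|c\|_1$ on $W$. ∎

## Examples

Three bilevel instances explain the qualifications made above. Each uses exact gradients of $f$ and satisfies Assumptions 1 and 2.

**Example 1 (Assumption 3 cannot be dropped).** Let $m=d=1$, $W=[-1,\frac12]\times[0,1]$ and

$$f=u,\qquad g=\frac{v^3}3+(u^2-1)v,\qquad c=u^2+v^2-1 .$$

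The training loss is strictly convex in $v\in[0,1]$, and its minimizer is the root of $c$. The pair $w^*=(-1,0)$, $z^*=\frac12$ satisfies (2), whose left side equals $\frac12\big((u+1)^2+v^2\big)$.

Take any $\mu\ge2$ and $w^1=(\frac12,0)$. At this point

$$c=-\tfrac34,\qquad\nabla_w\mathcal L=\big(1+z-\tfrac34\mu,\;0\big).$$

For $z\le0$ the gradient step increases $u$, and the projection returns the iterate to $w^1$. The multiplier starts at $0$ and only decreases. So for every $K$,

$$\bar w=w^1,\qquad f(\bar w)-f(w^*)=\tfrac32,\qquad\|c(\bar w)\|^2=\tfrac9{16}.$$

Both (5) and (6) fail for large $K$. The argument applies to all positive step sizes, and also to Algorithm 1 of the source started from $z=0$. It therefore does not depend on our reading of the update rule. Corollary 1 shows that the clipped method does solve this instance.

**Example 2 (the bound (6) needs $\mu$ large relative to the instance).** Fix any $\mu\ge1$ and an integer $K>(3+3\mu^2)^2$. Let $f=0$ and $g=\frac12\|v\|^2$, so that $c=v$. Take

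$$W=\{0\}\times\{\|v\|\le\sqrt d\},\qquad F=\sqrt d,\qquad G=\alpha=b=1,\qquad\sigma=0,$$

with $w^*=0$, $z^*=0$ and $v^1=\sqrt d\,e_1$. With probability at least $1-K/d$, no batch contains the index $1$, and then $w^k$ never moves. Hence $\mathbb E\|c(\bar w)\|^2\ge d-K$. As $d\to\infty$, the right side of (6) equals $(3+3\mu^2)d/\sqrt K+O(1)$. So (6) fails for large $d$.

**Example 3 (the multiplier rule matters).** Algorithm 1 of the source changes $z$ and $\mu$ only when $\|\nabla_w\mathcal L\|$ is at most a tolerance. Let $f=u+v$, $g=v^2/2$ and $W=[0,1]\times[-1,1]$, so that $c=v$ is affine, $w^*=0$ and $z^*=-1$. Start at $w^1=(0,-1/\mu)$ and $z^1=0$, with $\mu\ge1$ and a tolerance below $1$. Then $\nabla_w\mathcal L=(1,0)$, the projection cancels every step, and the test never succeeds. Thus $\|c(\bar w)\|^2=\mu^{-2}$ for every $K$.

## Conclusion

The rate theorem of Shi and Gu is false as printed. It holds for the iteration (4), with the printed constants, once the augmented term is convex and, for the violation bound, $\mu$ exceeds an explicit threshold. The proof consists of the single inequality (7). At $y=z^*$ it bounds the multipliers and the squared violation, and at $y=0$ it bounds the objective. The same inequality gives the corresponding guarantees for convex inequality constraints.
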